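# A Short Stability Proof for the Double Drone-Bar Transportation System

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two drones carry a bar on cables, only the drones are actuated, so convergence of the load has to be inferred from their motion. Zhang, Fang, Liang, Lin and He gave an energy-based controller for the planar outer-loop model and proved asymptotic stability through a determinant computation and a long case analysis. This paper gives a shorter proof for the same model and all positive gains. Once the drones are at rest, the cable forces are constant, and one identity with nonnegative terms shows that every error vanishes. Convergence is obtained when the initial distance error lies inside the controller's barrier, the cables stay in tension, and the original restrictions on the angles hold along the motion and in its limit. The original proof also applies these restrictions in the limit, and an example shows that this cannot be omitted.

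*Key words:* Cooperative transportation, invariance principle, internal force.

## 1 Introduction

A long or heavy load can be shared between two drones by hanging it from two cables. The resulting system is underactuated. Its controller dissipates energy only when the drones move, so a stability proof must exclude two possibilities: the bar might keep swinging under motionless drones, or the system might settle in a wrong position.

Several analyses of this system are available. Pereira and Dimarogonas [2] study PID control by linearization, which gives local conclusions. Tognon *et al.* [3] and Gabellieri *et al.* [4] use Lyapunov methods for a leader–follower admittance scheme, and describe its equilibria by the internal force along the bar. Their follower has no position stiffness, and zero internal force gives a continuum of equilibria. Their results therefore do not cover the case where both drones have position feedback and the desired cables are vertical.

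That case is Theorem 1 of Zhang *et al.* [1], and I know of no proof of it other than theirs. After applying LaSalle's principle, they integrate the equations twice and evaluate a $3\times3$ determinant to show that the bar stops (their Lemma 1). They then remove the vertical errors by a three-case contradiction argument (their Lemma 2), and the horizontal errors by a further sign analysis.

This paper keeps the Lyapunov function and the bounded-momentum observation of [1], and the internal-force decomposition of [3,4]. It also pairs equilibrium forces with positions, a classical device familiar from Connelly's stress energies [5]. The contributions are as follows:

1. The invariant set is analyzed through the cable forces, so there is no need to show first that the bar stops.
2. A single identity, (14) below, removes the horizontal and vertical errors together, without cases.
3. The standing assumption is made precise. Its angle restrictions are needed in the limit as well as at finite times.

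Section 2 states the model. Section 3 recalls the controller and contains the whole proof, and Section 4 concludes. The appendix justifies item 3 and is not used in the proof.

## 2 System Model Development

The model is that of [1], written with vectors. Let $\hat y=[1,0]^T$ and $\hat z=[0,1]^T$ be the horizontal and upward directions. The drones and the center of the bar have positions $\xi_i=[y_i,z_i]^T$ and masses $m_i$, $i=1,2,3$. The cables have length $l$, the bar has length $a$, and $w=m_3g/2$.

For the swing angles $\Theta=[\theta_1,\theta_2,\theta_3]^T$, write $S_i=\sin\theta_i$ and $C_i=\cos\theta_i$. The cables and the bar have unit directions
$$u_1=[-S_1,C_1]^T,\qquad u_2=[S_2,C_2]^T,\qquad b=[C_3,S_3]^T,$$
and
$$\xi_1=\xi_3-\tfrac a2b+lu_1,\qquad \xi_2=\xi_3+\tfrac a2b+lu_2. \tag{1}$$
The desired positions are constant and satisfy $\xi_{2d}-\xi_{1d}=a\hat y$. Hence the errors $e_i=\xi_i-\xi_{id}=[e_{y_i},e_{z_i}]^T$ obey
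$$e_2-e_1=l(u_2-u_1)+a(b-\hat y). \tag{2}$$
The *desired state* has $e_1=e_2=0$, $\Theta=0$ and zero velocities.

The inputs are the thrust vectors $F_i=f_i[\sin\phi_i,\cos\phi_i]^T$. The potential energy is $g\sum m_iz_i$. The kinetic energy is $K=\frac12\sum m_i|\dot\xi_i|^2$, whose matrix is the inertia matrix of [1].

This matrix is positive definite unless both cables are parallel to the bar. Indeed, if all $\dot\xi_i$ vanish, then (1) gives $l\dot u_1=\frac a2\dot b=-l\dot u_2$. This vector is orthogonal to $u_1$, $u_2$ and $b$, so it is zero.

Define the cable forces
$$R_i=F_i-m_ig\hat z-m_i\ddot\xi_i,\qquad i=1,2. \tag{3}$$
Lagrange's equations say that $R_1\cdot\delta\xi_1+R_2\cdot\delta\xi_2=m_3(\ddot\xi_3+g\hat z)\cdot\delta\xi_3$ for all variations compatible with (1). Varying $\theta_i$ ($i=1,2$), $\xi_3$ and $\theta_3$ in turn gives
$$R_i=T_iu_i,\qquad R_1+R_2=m_3\ddot\xi_3+2w\hat z,\qquad R_2-R_1\parallel b, \tag{4}$$
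where the scalars $T_i$ are the cable tensions.

Call $\Theta$ *admissible* if $|\theta_1|,|\theta_2|,|\theta_3|<\pi/2$ and neither cable is parallel to the bar.

**Assumption 1.** For all $t\ge0$, the tensions satisfy $T_1,T_2\ge0$ and $\Theta(t)$ is admissible. The limit points of $\Theta(t)$ as $t\to\infty$ are also admissible.

**Remark 1.** The second sentence is not written in Assumption 1 of [1]. It is used there, however, since Lemmas 1 and 2 of [1] apply the strict angle restrictions on the limiting invariant set. Without it the convergence claim is false (Appendix A.1). The restriction on $\phi_1,\phi_2$ made in [1] is not needed here.

## 3 Control Development

### 3.1 Outer Loop Controller

Let $e_y=e_{y_1}-e_{y_2}$. With the desired cable angles equal to zero, the control law (14)–(17) of [1] reads
$$F_i=(m_ig+w)\hat z-\nabla_iP-D_i\dot\xi_i,\qquad i=1,2. \tag{5}$$
Here $\nabla_i$ is the gradient with respect to $\xi_i$, $D_i=\operatorname{diag}(k_{d_i}+k_{a_i}|\dot\Theta|^2,\ k_{d_{i+2}})$, and
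$$P=\tfrac12\big(k_{p_1}e_{y_1}^2+k_{p_2}e_{y_2}^2+k_{p_3}e_{z_1}^2+k_{p_4}e_{z_2}^2\big)+\frac{\sigma e_y^2}{2(\rho-e_y^2)}.$$
All gains are positive, and $e_y(0)^2<\rho$. Substituting (5) into (3) gives
$$R_i=w\hat z-\nabla_iP-D_i\dot\xi_i-m_i\ddot\xi_i. \tag{6}$$
Where the inertia matrix is positive definite and $e_y^2<\rho$, the closed loop is a smooth autonomous system, and the tensions are smooth functions of the state.

The proof uses two nonnegative quantities, which vanish together only when $e_1=e_2=0$:
$$
\begin{aligned}
W_y&=\sum_{i=1}^2e_{y_i}\frac{\partial P}{\partial y_i}=k_{p_1}e_{y_1}^2+k_{p_2}e_{y_2}^2+\frac{\sigma\rho e_y^2}{(\rho-e_y^2)^2},\\
W_z&=\sum_{i=1}^2e_{z_i}\frac{\partial P}{\partial z_i}=k_{p_3}e_{z_1}^2+k_{p_4}e_{z_2}^2 .
\end{aligned}\tag{7}
$$

### 3.2 Stability Analysis

We use the invariance principle in the following form [6, Section 4.2]. Suppose a solution of a smooth autonomous system stays in a compact subset of the domain. Then it approaches its limit set, which is nonempty, compact and invariant. Any continuous function that is nonincreasing along the solution is constant on that set.

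**Theorem 1.** *Under the controller (5), the desired state is locally asymptotically stable. Moreover, every motion with $e_y(0)^2<\rho$ that satisfies Assumption 1 converges to it. In particular,*
$$\lim_{t\to\infty}e_1=\lim_{t\to\infty}e_2=0,\qquad \lim_{t\to\infty}\Theta=0 .$$

**Proof.** Take the Lyapunov function of [1],
$$V=K+wl(2-C_1-C_2)+P. \tag{8}$$
By (1), $l(C_1+C_2)=z_1+z_2-2z_3$. Up to a constant, $V$ is therefore the mechanical energy plus $P-\sum_{i=1}^2(m_ig+w)z_i$. The mechanical energy has derivative $\sum F_i\cdot\dot\xi_i$, so (5) gives
$$\dot V=-\dot\xi_1^TD_1\dot\xi_1-\dot\xi_2^TD_2\dot\xi_2\le0. \tag{9}$$

Consider a motion satisfying Assumption 1. The bound $V\le V(0)$ keeps the errors bounded and $e_y^2$ away from $\rho$. The angles stay in a compact admissible set, so the bound on $K$ also bounds all velocities. The invariance principle thus applies. On the limit set $\Psi$, the function $V$ is constant, $C_3>0$, and $T_1,T_2\ge0$ by continuity. We identify $\Psi$ in two steps.

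**Step 1: the cable forces.** Along a solution in $\Psi$, the drones are at rest by (9). By (6), the forces $R_i=w\hat z-\nabla_iP$ are then constant. By (4), $\ddot\xi_3$ is constant too, and it is zero because $\dot\xi_3$ is bounded. Thus $R_1+R_2=2w\hat z$. Writing $R_2-R_1=2\lambda b$, we have at each point of $\Psi$
$$T_1u_1=w\hat z-\lambda b,\qquad T_2u_2=w\hat z+\lambda b,\qquad \nabla_1P=\lambda b=-\nabla_2P. \tag{10}$$

**Step 2: the errors.** We take the scalar product of (2) with $\lambda b$, and then with its horizontal part $\lambda C_3\hat y$. By (7) and the last relation in (10), the left sides are $-W_y-W_z$ and $-W_y$. The first two relations in (10) give $2\lambda b=T_2u_2-T_1u_1$ and $\lambda C_3=T_1S_1=T_2S_2$, so
$$
\begin{aligned}
A&:=\lambda b\cdot(u_2-u_1)=\tfrac12(T_1+T_2)(1-u_1\cdot u_2)\ge0,\\
B&:=\lambda C_3\hat y\cdot(u_2-u_1)=T_1S_1^2+T_2S_2^2\ge0 .
\end{aligned}\tag{11}
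$$
The two scalar products are therefore
$$-W_y-W_z=lA+a\lambda(1-C_3), \tag{12}$$
$$-W_y=lB-a\lambda C_3(1-C_3). \tag{13}$$
Multiplying (12) by $C_3$ and adding (13) cancels the last terms:
$$\boxed{(1+C_3)W_y+C_3W_z+lC_3A+lB=0.} \tag{14}$$
Every term is nonnegative and $C_3>0$, so $e_1=e_2=0$. Then $\nabla_iP=0$, and (10) gives $u_1=u_2=\hat z$. Now (2) gives $b=\hat y$, so $\Theta=0$. This holds throughout the invariant set $\Psi$, so the velocities vanish there as well. Hence the motion converges to the desired state.

Finally, $V$ is positive definite near the desired state: $V=0$ forces zero velocities, $e_1=e_2=0$ and $\theta_1=\theta_2=0$, and then $\theta_3=0$ by (2). With (9), this gives Lyapunov stability. At the desired state, $T_1=T_2=w>0$ and $\Theta$ is admissible. All motions starting close enough therefore satisfy Assumption 1, and so they converge. ∎

**Remark 2.** Identity (14) is the scalar product of (2) with $\lambda C_3(b+\hat y)$. The diagonals $b+\hat y$ and $b-\hat y$ of a rhombus are orthogonal, so the bar drops out. Only the position feedback and the taut cables remain, and their contributions have the same sign.

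## 4 Conclusion

For the planar outer-loop model under Assumption 1, the stability theorem of [1] follows from the energy balance, the constancy of the cable forces on the limit set, and identity (14). The last two facts replace both lemmas of the original proof and its final sign analysis.

## Appendix A: The Limit Condition in Assumption 1

### A.1 It cannot be omitted

Take $m_i=k_{p_i}=k_{a_i}=\sigma=\rho=1$, $g=2$, $l=5$, $a=4$ and
$$(k_{d_1},k_{d_2},k_{d_3},k_{d_4})=\left(\tfrac{63}{23},\tfrac{17}{12},2,3\right).$$
With $\varepsilon=e^{-t}$, substitution shows that the following satisfy (1), (4) and (6) up to $O(\varepsilon^2)$:
$$
\begin{gathered}
e_1=[23\varepsilon,\,-1+3\varepsilon]^T,\qquad e_2=[12\varepsilon,\,1+3\varepsilon]^T,\qquad \xi_3=\text{const}+[10\varepsilon,\,3\varepsilon]^T,\\
\Theta=[-3\varepsilon,\ \arcsin\tfrac45,\ \tfrac\pi2-\varepsilon]^T,\qquad T_1=2,\qquad T_2=5\varepsilon .
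\end{gathered}
$$
Thus $\varepsilon=0$ gives an equilibrium $x^*$ of the closed loop $\dot x=G(x)$. The field $G$ is smooth there because $u_2\not\parallel b$. The first-order terms give an eigenvector $v$ of $G'(x^*)$ with eigenvalue $-1$.

To obtain an exact solution, put $x=x^*+\varepsilon p$. The system
$$\dot\varepsilon=-\varepsilon,\qquad \dot p=p+G(x^*+\varepsilon p)/\varepsilon$$
extends smoothly to $\varepsilon=0$ and has the equilibrium $(0,v)$, whose stable subspace is not contained in $\{\varepsilon=0\}$. An equilibrium of a smooth system has a stable manifold tangent to its stable subspace [7, Theorem 3.2.1], so this manifold contains a point with $\varepsilon>0$. After a time shift, we obtain a solution $x=x^*+e^{-t}(v+o(1))$.

For large $t$, both tensions and both vertical thrusts are positive, $e_y^2<\rho$, and the bar lies below both drones. The angles are admissible, since $\theta_3=\frac\pi2-\varepsilon+o(\varepsilon)$ and $\theta_3-\theta_1=\frac\pi2+2\varepsilon+o(\varepsilon)$. Started at a late time, this motion meets every condition written in Assumption 1 of [1] at every finite time, yet $\theta_3\to\pi/2$. It has $\theta_2+\theta_3>\pi/2$, a situation that the appendix of [1] sets aside on physical grounds but that its Assumption 1 allows.

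### A.2 One admissible limit point suffices

Suppose that $e_y(0)^2<\rho$, that the first sentence of Assumption 1 holds, and that $\Theta(t)$ has at least one admissible limit point. We show that the motion still converges. The converse is clear, so this condition is necessary and sufficient.

The bound $V\le V(0)$ gives a limit state $x^*=\lim x(t_n)$, $t_n\to\infty$, with admissible angles. By continuous dependence, a short solution arc through $x^*$ consists of limit states. On this arc $V$ is constant, so the drones are at rest and the $R_i$ are constant. Since $R_2-R_1\parallel b$ and neither cable is parallel to $b$, the two forces are both nonzero or both zero.

If both are nonzero, then $u_1,u_2$ are constant, and so is $\xi_3$ by (1). Hence (10) holds, and Step 2 shows that $x^*$ is the desired state. Stability then gives convergence.

If both are zero, then $h=k_{p_3}e_{z_1}+k_{p_4}e_{z_2}$ equals $2w$ at $x^*$ by (6). By (9), $\dot h\in L^2$, so $h(t_n+\cdot)\to2w$ uniformly on bounded intervals. But (4) and (6) give
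$$h=-\frac{d}{dt}\Big(\sum_{i=1}^3m_i\dot z_i+k_{d_3}z_1+k_{d_4}z_2\Big),$$
and the expression in parentheses is bounded. The integrals of $h$ over all intervals are therefore uniformly bounded, a contradiction. ∎
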